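# Joining More Than One I-Queue: The Limits of Distributed Join-Idle-Queue under High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Join-Idle-Queue, a server asks for work by joining the I-queue of one of many dispatchers. Mitzenmacher's fluid limit analysis showed that under high load it pays to join before becoming idle. That analysis keeps each server on at most one I-queue, and it does not say how much a better joining rule could gain.

We answer this question for Poisson arrivals at load $\lambda$, exponential service times that are not known in advance, $r\ge1$ servers per dispatcher, and first-come first-served I-queues without withdrawals. Let $\Lambda=\ln\frac1{1-\lambda}$. If a server may hold $K$ places on I-queues, the optimal mean time in system in the large system limit is $\Phi+O(1+\sqrt\Phi)$, where
$$\Phi=\frac{\Lambda}{\ln(1+Kr)}+\log_{3/2}\max\Big\{1,\frac{\min\{\Lambda,\ \ln(1+Kr)\}}{\ln(1+r)}\Big\}.$$

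For fixed $r$ and $\lambda\to1$, the optimum is $\Lambda/\ln(1+Kr)+\Theta(\sqrt\Lambda)$ when $K$ is fixed, and $\log_{3/2}\Lambda+O(1)$ when $K$ is unlimited. The lower bounds hold even if the servers see the whole system. The upper bound is attained by a local rule tuned to $\lambda$ and $r$.

## I. Introduction

Distributed Join-Idle-Queue (JIQ), due to Lu et al. [2], lets many dispatchers share a cluster without querying servers when a job arrives. Every dispatcher keeps a list, called its *I-queue*, of servers that have asked it for work. An arriving job goes to the first server on the list, or to a random server if the list is empty. What remains to be designed is the *joining rule*, by which servers decide when and where to ask.

In the original rule a server joins one I-queue on becoming idle. With $r$ servers per dispatcher, the estimate of the mean time in system in [2] grows like $1/((1+r)(1-\lambda))$. Mitzenmacher [1] derived fluid equations for this rule and several variations, and found that an *early threshold* helps greatly under high load. Rules that put a server on several I-queues were simulated in [2] and set aside in [1].

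Here we optimize over all joining rules, leaving the dispatchers' routing unchanged. A useful yardstick is SQ($d$), in which each job probes $d$ servers. Its mean time in system is asymptotic to $\Lambda/\ln d$, where $\Lambda=\ln\frac1{1-\lambda}$ [3], [4]. Table I summarizes our results, and Theorems 1 and 3 also cover all intermediate values of $K$.

| Joining rules | Optimal mean time in system | Equivalent $d$ at $r=10$ |
|---|---|---|
| One place, taken at a job completion (all variations in [1]) | $\Lambda/\ln\theta+O(\sqrt\Lambda)$ | $6.42$ |
| $K$ places, $K$ fixed | $\Lambda/\ln(1+Kr)+\Theta(\sqrt\Lambda)$ | $10K+1$ |
| Any number of places | $\log_{3/2}\Lambda+O(1)$ | better than every fixed $d$ |

*Table I. Large systems with first-come first-served I-queues, $r$ fixed and $\lambda\to1$. Here $\theta=(3+r+\sqrt{(3+r)^2-8})/4$. The upper bound in the first row is proved only for fluid equilibria.*

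The base $3/2$ comes from the fact that a request cannot be taken back. A server that is running out of work can join $b$ I-queues at once. This cuts its chance of falling one level further by a factor of about $b$, but it commits the server to $b$ jobs, whose total wait is about $b^2$. A level reached with probability $p$ can therefore afford $b\approx p^{-1/2}$, and the next level is reached with probability $p^{3/2}$. There must be enough levels to bring this probability down to the idle probability $1-\lambda$.

Other work with many dispatchers evaluates particular policies. Wang, Feng and Cheng [5] add withdrawals and probes at arrival time, and Van Houdt [6] gives mean field models with and without withdrawals. We know of no earlier matching bounds over all joining rules. With a bounded number of dispatchers the situation is different: waiting vanishes in large systems [7], and for a single dispatcher Gamarnik, Tsitsiklis and Zubeldia determine the memory and messages this requires [8], [9]. For a fixed number of servers, Zhou, Tan and Shroff [10] showed that a pull threshold must grow with the load to be optimal in heavy traffic.

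Our bounds concern finite systems, except as noted in Table I. Their main limitations are that service times are exponential and that the matching rule knows $\lambda$ and $r$. That rule also tests I-queues for emptiness before joining, in the spirit of JIQ-SQ($d$). We have not optimized the additive constants, and we make no claim about moderate loads.

## II. Preliminaries: Model and Notation

There are $n$ servers and $m$ dispatchers, with $r=n/m\ge1$. Jobs reach each dispatcher as a Poisson process of rate $\mu=\lambda r$, where $\lambda<1$. Service times are exponential with mean 1, messages are instantaneous, and the system starts empty. The *load* of a server is its number of jobs.

A dispatcher with a nonempty I-queue removes one entry and sends the arriving job to that server. The entry is chosen first-come first-served (FCFS) unless we say otherwise. A dispatcher with an empty I-queue sends the job to a uniformly random server. As in [1], the server can tell the two cases apart. Entries leave I-queues in no other way.

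A *joining rule* decides when entries are appended to I-queues, and to which ones. It may be randomized and may use the entire past of the system, but not future arrivals or remaining service times. It has *limit* $K\in\{1,2,\dots,\infty\}$ if no server ever has more than $K$ entries.

Let $X(t)$ be the average load of the servers. Our measure of performance is
$$T=\frac1\lambda\liminf_{t\to\infty}\frac1t\int_0^t \mathbf E X(s)\,ds,$$
which by Little's law is the mean time in system whenever there is a steady state.

Let $q_0(t)$ be the fraction of empty I-queues, and let $u=\lambda(1-q_0)$. Each server receives randomly assigned jobs at rate $\lambda-u$, and the I-queues supply jobs at total rate $nu$. We write
$$\varepsilon=1-\lambda,\qquad \Lambda=\ln(1/\varepsilon),\qquad \beta=1+Kr,\qquad \ell=\ln\beta,\qquad \ell_1=\ln(1+r),$$
$$\Phi=\frac\Lambda\ell+\log^+_{3/2}\frac{\min\{\Lambda,\ell\}}{\ell_1},\qquad \Delta=\frac1\ell\sqrt{\frac\Lambda\beta}.$$
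Here $\log^+=\max\{\log,0\}$, and $\Lambda/\ell=\Delta=0$ if $K=\infty$. Since $\beta\ell>1$, we have $\Delta\le\sqrt\Phi$. The letter $C$ denotes absolute constants.

## III. Lower Bounds for Arbitrary Joining Rules

**Theorem 1.** *For all $n$, $r\ge1$, $K$ and $\lambda<1$, every joining rule with limit $K$ has $T\ge\Phi-C$ under FCFS I-queues. Under any I-queue discipline it has $T\ge\Lambda/\ell-C$.*

### A. Balance Relations

We may assume that $T<\infty$. Choose times $t_j\to\infty$ along which the liminf defining $T$ is attained. In the lower bound proofs, $\mathbf E$ and $\Pr$ refer to a uniformly random server at a uniformly random time in $[0,t_j]$, in the limit $j\to\infty$. We pass to a subsequence along which the countably many limits we need exist.

The load $Q$ of this server is tight, and $\mathbf EQ\le\lambda T\le T$ by Fatou's lemma. Put $p_k=\Pr(Q=k)$. We repeatedly use the fact that a bounded function of the state increases and decreases at the same long-run rate.

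**Lemma 1.** *Under any I-queue discipline:*

1. *$p_0=\varepsilon$.*
2. *If $K<\infty$, then $p_{k+1}\le\beta p_k$.*
3. *If $p_k\le A\varepsilon y^k$ for all $k$, where $y\ge3/2$, then $\mathbf EQ\ge(\Lambda-\ln A)/\ln y-7$.*

*Proof.* The expected value of $X(t)$ starts at 0 and grows at rate at most 1. Its integral up to $t_j$ is $O(t_j)$, so its value at $t_j$ is $O(\sqrt{t_j})$. The completion rate $1-p_0$ therefore equals $\lambda$.

Part 2 balances the crossings between loads $k$ and $k+1$, since a server receives jobs at rate at most $1+Kr$.

For part 3, let $k_1=\lfloor(\Lambda-\ln A)/\ln y\rfloor$. Then $\mathbf E(k_1-Q)^+\le\sum_j jy^{-j}\le6$. ∎

This already gives the second statement of Theorem 1.

### B. A Third Moment Bound for FCFS I-Queues

Let $H$ be the number of I-queues in which the server is first. It receives jobs at rate $\lambda q_0+\mu H$, and $\mathbf EH\le m/n\le1$. Under FCFS an entry leaves the front only by bringing a job. Hence $Q+H$ decreases only at job completions, and then by at most one. Put $e_k=\mathbf E(Q-k)^+$.

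**Lemma 2.** *If $\lambda\ge1/2$, then for every $k$,*
$$p_{k+1}\le3(1+r)(1+e_k)^{1/3}p_k^{2/3}.$$

*Proof.* Write $(x)_j$ for the falling factorial, and let $h_j(k)=\mathbf E[(H)_j;\,Q=k]$. For $j=2,3$ consider
$$f_j=(Q+H-k-1)_{j-1}\,\mathbf 1\{Q>k\},$$
which decreases only at completions.

At load $k$, jobs from I-queues arrive at rate $\mu H$, and each raises $f_j$ from 0 to at least $(H-1)_{j-1}$. So $f_j$ increases at rate at least $\mu h_j(k)$.

A completion at load $k+1$ lowers $f_j$ by $(H)_{j-1}$. A completion at a higher load lowers $f_2$ by at most 1, and $f_3$ by at most $2(Q-k+H)$.

Truncating $f_j$ at $m^2$ makes it bounded and preserves all these estimates. Therefore
$$\mu h_2(k)\le h_1(k+1)+1,\qquad \mu h_3(k)\le h_2(k+1)+2e_k+2.$$
As $h_1\le1$ and $\mu\ge1/2$, we get $h_2\le4$ and $h_3(k)\le12+4e_k$. Thus
$$\mathbf E[H^3;\,Q=k]=h_3(k)+3h_2(k)+h_1(k)\le27(1+e_k).$$
Balancing crossings and applying Hölder's inequality gives
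$$p_{k+1}\le p_k+r\,\mathbf E[H;\,Q=k]\le p_k+3r(1+e_k)^{1/3}p_k^{2/3}.\qquad∎$$

### C. Proof of Theorem 1

If $\lambda<1/2$ then $\Phi\le1$, so assume $\lambda\ge1/2$. We find a load that is not too rare, and then work down from it to load 0.

Let $k^*$ be the largest $k$ with $\mathbf E(k-Q)^+\le1$. Then $k^*\le\mathbf EQ+1$ and $\sum_j(j+1)p_{k^*-j}>1$. Since $\sum_j\frac1{2(j+1)^2}<1$, some $j$ has $p_{k^*-j}\ge\frac1{2(j+1)^3}$. Set
$$k_0=k^*-j,\qquad w=\mathbf EQ+1-k_0\ge j,\qquad x_k=\ln(1/p_k).$$
Then $x_{k_0}\le\ln2+3\ln(1+w)$. Also $e_{k_0-i}\le w+i$ for $0\le i\le k_0$, because $e_k=\mathbf EQ-k+\mathbf E(k-Q)^+$.

Lemma 2 gives $x_k\le\frac32x_{k+1}+\frac32\ln(3(1+r))+\frac12e_k$. Iterating, and using $\sum_{t\ge1}(2/3)^t=2$ and $\sum_{t\ge1}t(2/3)^t=6$, we find
$$x_{k_0-i}\le(3/2)^i\big[x_{k_0}+3\ln(3(1+r))+w+3\big]\le(3/2)^iA,\tag{1}$$
where $A=15(1+w)\ell_1$. For finite $K$, Lemma 1 adds
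$$\Lambda=x_0\le x_{k_0-i}+(k_0-i)\ell.\tag{2}$$

Let $y=\log_{3/2}(\min\{\Lambda,\ell\}/A)$. Taking $i=k_0$ in (1) shows that $k_0\ge y$.

- If $y\ge0$, then (1) and (2) with $i=\lfloor y\rfloor$ give $k_0\ge\Lambda/\ell+y-2$.
- If $y<0$, then (2) with $i=0$ gives $k_0\ge\Lambda/\ell-1-3\log_2(1+w)$.

For $K=\infty$ both conclusions follow from $k_0\ge\max\{y,0\}$. In all cases,
$$k_0\ge\Phi-2-3\log_2(1+w)-\log_{3/2}(15(1+w)).$$
Hence $\mathbf EQ=k_0+w-1\ge\Phi-C$, whatever the value of $w\ge0$. ∎

### D. The Square Root Term for Fixed $K$

For fixed $K$ there is a further loss. If many I-queues are occupied, fewer random jobs reach the servers that most need them. If few are occupied, the loads spread out.

**Theorem 2.** *Fix $r\ge1$ and $K<\infty$. If $\lambda$ is close enough to 1, and $n$ is large enough given $\lambda$, then every joining rule with limit $K$ has $T\ge\Lambda/\ell+\Delta/5$, under any I-queue discipline.*

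*Proof.* Put $\xi=\Lambda/\ell+\Delta/4$, $\delta=1/(2\Delta)$ and $\gamma=\beta-\delta$. Since $\ln\gamma\le\ell-\delta/\beta$, we have $\varepsilon\gamma^\xi\le e^{-\Delta\ell/4}$. We call a term *negligible* if it is $e^{-\Omega(\sqrt\Lambda)}$ for large $n$, uniformly over rules.

Let $\psi=\psi(X)\in[0,1]$ be a smooth cutoff that equals 1 for $X\le\xi-1$ and 0 for $X\ge\xi$, with $|\psi'|\le2$. Then $T\ge(\xi-1)(1-\mathbf E\psi)$, so it suffices to prove that $\mathbf E\psi<\Lambda^{-2}$.

Let $\pi_k(t)$ be the fraction of servers with load $k$. The drift of $X$ is $\pi_0-\varepsilon$, and $\mathbf E|\pi_0-\varepsilon|\le2\varepsilon$. Let $M=\sum_k\pi_k\gamma^{-k}$, so that $\gamma^{-X}\le M\le1$ by Jensen's inequality. Every server receives jobs at rate at most $\beta-u$. The drift of $M$ is therefore at least
$$(\gamma-1)(M-\pi_0)-(\beta-u)(1-1/\gamma)M=(1-1/\gamma)\big[(u-\delta)M-\gamma\pi_0\big].$$

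Now balance the bounded function $\psi(X)\ln M$. Both $X$ and $M$ jump by at most $1/n$, at total rate at most $2n$, so second order terms contribute $O(1/n)$ for fixed $\lambda$. On the support of $\psi$ we have $1/M\le\gamma^\xi$. We obtain
$$\mathbf E[\psi u]\le\delta\,\mathbf E\psi+\varepsilon\gamma^{\xi+1}+\frac{4\gamma}{\gamma-1}\,\varepsilon\xi\ell+O(1/n).\tag{3}$$
The last three terms are negligible.

Next put $\phi_k=\mathbf E[\psi\pi_k]$. The drift of $\sum_{i\le k}\pi_i$ is at most $\pi_{k+1}-(\lambda-u)\pi_k$. Balancing $\psi\sum_{i\le k}\pi_i$ gives
$$\phi_k\le\phi_{k+1}+\mathbf E[\psi u\pi_k]+5\varepsilon+O(1/n).$$
Among the $\lceil\varepsilon^{-1/2}\rceil$ indices following $k$, some $j$ has $\phi_j\le\sqrt\varepsilon$. Summing from $k$ to $j-1$ and using (3), we see that every $\phi_k$ is at most $\delta\,\mathbf E\psi$ plus a negligible term.

Suppose that $\mathbf E\psi\ge\Lambda^{-2}$. Then $(\phi_k/\mathbf E\psi)_k$ is a probability distribution with mean at most $\xi$, whose atoms are at most $(1+o(1))/(2\Delta)$. By Lemma 1 it has mass at most $\Lambda^{-3}$ below $k_2=\lfloor(\Lambda-5\ln\Lambda)/\ell\rfloor$. Its mean is therefore at least
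$$k_2+(1-o(1))\Delta=\Lambda/\ell+(1-o(1))\Delta>\xi,$$
a contradiction. ∎

## IV. A Joining Rule that Matches the Lower Bound

**Theorem 3.** *For all $r\ge1$, $K$ and $\lambda<1$ there is a joining rule with limit $K$ for which*
$$\limsup_{n\to\infty}T\le\Phi+C(1+\Delta).$$
*Each server uses only these parameters, a role fixed in advance, its own history, private randomness, and requests to random dispatchers to join if their I-queue is empty. For large $n$ the rule makes fewer than $1/2$ request per job on average.*

Together with Theorem 1, this determines the optimum up to an absolute additive constant whenever $Kr\ge\Lambda$. No I-queue will ever hold two entries, so the discipline is irrelevant here. If $\varepsilon>1/16$, never joining gives $T=1/\varepsilon<16$, so we assume $\varepsilon\le1/16$.

The obvious rule would send a burst of requests whose size depends on the load. Bursts then congest the I-queues and provoke further bursts, and this feedback is hard to control. We avoid it by letting a private process schedule the bursts. Virtual processes were used to avoid a global stability assumption, in the setting of restless bandits, by Hong, Xie, Chen and Wang [11].

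### A. Description of the Rule

Let $\rho=\min\{1/4,1/\Delta\}$ and $\sigma=\varepsilon/\rho$. Since $\Delta\le1.1\sqrt\Lambda$, we have $\sigma\le1/4$. Define
$$c_1=16,\qquad c_{j+1}=\Big\lceil\tfrac12\sqrt{rc_j^3}\Big\rceil,\qquad b_0=0,\qquad b_j=\min\{K,c_j\}.$$
The sequence $c_j$ increases, and directly from its definition
$$c_{j+1}^2\le\mu c_j^3/2,\qquad rc_j/4\ge(4r)^{(3/2)^{j-1}}.\tag{4}$$
Let $L$ be the least integer with
$$\prod_{j=1}^L(\lambda-\rho+\mu b_j)\ge4/\varepsilon,\tag{5}$$
and let $B=b_L$.

A fixed set of $\lfloor\sigma n\rfloor$ servers are *passive* and never join an I-queue. The others are *active*. An active server has a rate 1 Poisson clock, whose ticks are its completions while it is busy and are simulated while it is idle. It keeps two counters $V$ and $W$, both initially $L$, and a set of $N$ *tickets*, initially empty. It updates them as follows.

- At a tick, $V\leftarrow(V-1)^+$ and $W\leftarrow(W-1)^+$.
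- When a randomly assigned job arrives, $W\leftarrow W+1$.
- When a ticket expires, it is removed, $V\leftarrow\min\{V+1,L\}$, and $W\leftarrow W+1$.

After each event the server creates tickets, one at a time, until $N\ge b_{L-V}$.

- If $W>L$, the new ticket is *internal*, and $W\leftarrow W-1$.
- Otherwise it is *external*. The server asks up to $d$ independent uniformly random dispatchers in turn, and joins the first empty I-queue it finds. The ticket is *placed* if it finds one and *failed* if not.

A placed ticket expires when its I-queue sends the job. Internal and failed tickets expire after a private exponential time of rate $\mu$. The constant $d$ depends only on $\lambda,r,K$ and is chosen in Section IV-D. We always have $N\le B\le K$.

**Lemma 3.** $L\le\Phi+4\Delta+C$.

*Proof.* With $y=1+rb_j\ge2$, the $j$th factor in (5) is $y(1-\varepsilon-\rho/y)\ge13y/16\ge\sqrt y$. Let $j_*$ be the first index with $rc_j\ge\min\{Kr,\varepsilon^{-2}\}$. By (4),
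$$j_*\le4+\log^+_{3/2}(\min\{\Lambda,\ell\}/\ell_1).$$
If $Kr\ge\varepsilon^{-2}$, the factor at $j_*$ alone exceeds $4/\varepsilon$, so $L\le j_*$.

Otherwise all factors from $j_*$ on have the same logarithm $\ell'$, where $\ell'\ge\ell/2$ and $\ell-\ell'\le2\varepsilon+2\rho/\beta$. Then
$$L\le j_*+\frac{\Lambda+\ln4}{\ell'}\le j_*+\frac\Lambda\ell+\frac{4\varepsilon\Lambda}{\ell^2}+4\rho\Delta^2+4.$$
Finally $\varepsilon\Lambda\le1$ and $\rho\Delta\le1$. ∎

### B. Bounds for a Single Server

Let $J$ be the number of internal tickets, and let $I=W+N$. Checking the updates one by one shows that
$$V\le W,\qquad Q\le W+J\le I.$$
The quantity $I$ falls by one at each tick with $W>0$, and rises by one at each random job. Its only other change is to rise by one when an external ticket is created, after which $I\le L+b_{L-V}$.

It follows that $(I-L-B)^+$ is dominated by an M/M/1 queue with arrival rate $\lambda$. So is the load of a passive server. The system is thus a tight countable Markov chain, and it converges to a stationary law. All moments of $I$ and $Q$ are bounded uniformly in time, $n$ and $d$. We work in this steady state.

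A placed ticket is alone on its I-queue, so it expires at rate $\mu$ like any other ticket. Consequently *the pairs $(V,N)$ at different active servers are independent copies of one finite Markov chain*, unaffected by the I-queues. This chain has a unique stationary law, since $(L,0)$ is reachable from every state.

**Lemma 4.** *At an active server, $Z=(I-L)^+$ satisfies $\mathbf E[uZ]\le C$.*

*Proof.* Call $L-V$ the *depth*, and let $g_j$ be the probability of depth $j$. Balancing crossings gives, for $1\le j\le L$,
$$g_{j-1}=\mu\,\mathbf E[N;\,L-V=j]\ge\mu b_jg_j.\tag{6}$$

Tickets are created at depth $j$ only on entering that depth, which happens at rate at most $g_{j-1}+g_j$. Each such batch raises $Z^2$ by at most $b_j^2$. So batches raise $Z^2$ at rate at most
$$S=\sum_{j=1}^L(g_{j-1}+g_j)b_j^2.$$
If $K<16$ then $S\le512$. If $K\ge16$, then (4) gives $b_{j+1}^2\le\mu b_j^3/2$. By (6), $g_j\le g_{j-1}$ and $g_jb_{j+1}^2\le g_{j-1}b_j^2/2$. Hence $S\le1024$.

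Random jobs contribute $(\lambda-u)(2Z+1)$ to the drift of $Z^2$. Ticks contribute at most $1-2Z+2Z\mathbf 1\{W=0\}$. When $W=0$ we have $V=0$ and $Z\le N$, and (6) gives $\mathbf E[N;\,V=0]\le1/\mu$. Setting the mean drift to zero,
$$2\,\mathbf E[(\varepsilon+u)Z]\le2+2/\mu+S.\qquad∎$$

### C. Most I-Queues Are Empty

Let $\omega$ be the fraction of active servers with $W=0$.

**Lemma 5.** *For each fixed $d$, $\Pr(u>\rho)\to0$ and $\Pr(\omega>\varepsilon/3)\to0$ as $n\to\infty$.*

*Proof.* First consider an *isolated* server, which follows the same updates but receives random jobs at a constant rate $a<\lambda$. Write $\hat W$ for its second counter. It converges to a steady state, by the same domination as before. Balancing $\hat W+N$ shows that it creates external tickets at rate at most $1-a$. So it holds at most $(1-a)/\mu$ of them on average.

For $k<L$, the counter $\hat W$ crosses down to $k$ only by a tick at $k+1$. It crosses up from $k$ at rate $a+\mu N$, which is at least $a+\mu b_{L-k}$ because $V\le\hat W$. Hence
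$$\Pr(\hat W=0)\le\prod_{j=1}^L(a+\mu b_j)^{-1}.\tag{7}$$

Now return to the stationary system. Call $x$ *good* if, for every fixed $t$, $\Pr(\sup_{[0,t]}u\le x)\to1$ as $n\to\infty$. Trivially $\lambda$ is good. We claim that if $x\in(0,\lambda]$ is good, then so is every $x'>(1-\sigma)(x+\varepsilon)$.

To prove this, generate the random jobs of each server from its own rate $\lambda$ Poisson process, with marks uniform in $[0,\lambda]$. A point is kept if its mark is at most the current value of $\lambda-u$. Pair each active server with an isolated one that has the same ticks and ticket lifetimes, and keeps the points with marks at most $a=\lambda-x$. Start the isolated server with the same $(V,N)$, with $\hat W=V$, and with all its tickets external. The isolated servers are then independent and identically distributed.

Paired servers create their tickets at the same times, and every update of $W$ is a nondecreasing map. So $\hat W\le W$ for as long as $u\le x$. During that time every external ticket of a real server is also external at its partner. Since $u$ is $\mu/n$ times the number of placed tickets,
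$$u(t)\le\frac\mu n\sum_{i\text{ active}}\hat R_i(t),$$
where $\hat R_i$ counts the external tickets of the $i$th isolated server.

We showed that $\limsup_{t\to\infty}\mu\,\mathbf E\hat R_i(t)\le1-a=x+\varepsilon$. The law of large numbers for the $\hat R_i$ holds uniformly on bounded intervals, because each is a difference of two nondecreasing processes with continuous finite means. So for a large fixed $t_0$, we have $u\le x'$ throughout $[t_0,t_0+t]$ with probability tending to 1. By stationarity, $x'$ is good.

The map $x\mapsto(1-\sigma)(x+\varepsilon)$ is a contraction with fixed point $\rho-\varepsilon$. Finitely many applications of the claim therefore show that $\rho$ is good.

Finally, use the same coupling with $x=\rho$. Then $W=0$ implies $\hat W=0$, which by (5) and (7) has limiting probability at most $\varepsilon/4$. The law of large numbers at a large fixed time gives the bound on $\omega$. ∎

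### D. Proof of Theorem 3

Let $n_1\ge(1-\sigma)n$ be the number of active servers. Let $Y$ be their average value of $W+J$, and let $F$ be their average number of failed tickets.

The sum $W+J$ rises by one at a random job and at the expiry of an external ticket. It falls by one at a tick with $W>0$, and does not change otherwise. Hence $Y$ has drift
$$(\lambda-u)+\frac n{n_1}u+\mu F-(1-\omega)\le-\varepsilon+2\sigma u+\omega+\mu F.$$
Its jumps have size $1/n_1$ and total rate $O(n)$. Put $G=(Y-L)^+$. Setting the mean drift of $G^2/2$ to zero yields
$$\varepsilon\,\mathbf EG\le2\sigma\,\mathbf E[Gu]+\mathbf E[G\omega]+\mu\,\mathbf E[GF]+O(1/n).\tag{8}$$

We bound the three expectations in turn, recalling that $\mathbf EG^2$ is bounded uniformly in $n$ and $d$.

- Since $G$ is at most the average of $Z$ over the active servers, Lemma 4 gives $\mathbf E[Gu]\le C$.
- Lemma 5 and the Cauchy–Schwarz inequality give $\mathbf E[G\omega]\le(\varepsilon/3)\mathbf EG+o(1)$.
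- In any state a server creates tickets at rate at most $B(1+\mu B)$. In a batch begun with $u\le\rho$, each request succeeds with probability at least $1-\rho/\lambda-B/m$, which exceeds $2/3$ for large $n$. So $\mu\,\mathbf EF\le B(1+\mu B)3^{-d}+o(1)$. As $F\le B$, Cauchy–Schwarz lets us fix $d$ so that $\mu\,\mathbf E[GF]\le\varepsilon$ for large $n$.

Since $\sigma=\varepsilon/\rho$, inequality (8) now gives $\limsup_n\mathbf EG\le C/\rho$.

The active servers have mean load at most $L+\mathbf EG$. The passive servers add at most $\sigma/\varepsilon=1/\rho$ to the overall mean. Lemma 3 and $1/\rho\le4+\Delta$ give
$$\limsup_n\lambda T\le\Phi+C(1+\Delta).$$
Dividing by $\lambda$ changes only $C$, because $\varepsilon\Phi\le C$.

It remains to count requests. Successful requests occur at rate $\mathbf Eu\le\rho+o(1)$ per server. Requests in batches begun with $u>\rho$ have rate $o(1)$, and all others succeed with probability at least $2/3$. The number of requests per job is therefore at most $3\rho/(2\lambda)+o(1)\le2/5+o(1)$. ∎

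## V. Variations that Join Only at Job Completions

In every variation analyzed in [1], a server holds at most one entry and joins only when it completes a job. We now show that the plain early threshold, suitably tuned, is asymptotically the best such rule at the level of fluid equilibria. Neither last-come first-served I-queues nor JIQ-SQ($d$) can improve its leading term. Recall that
$$\theta=\frac{3+r+\sqrt{(3+r)^2-8}}4.$$

**Theorem 4.** *Let $r\ge1$.*

*(a) For all $n$ and $\lambda$, and any I-queue discipline, a rule with limit 1 that joins only at the server's own completions has $T\ge\Lambda/\ln\theta-C$.*

*(b) The early threshold equations of [1, Section IV-A] with threshold $z=\lceil\Lambda/\ln\theta+\sqrt\Lambda\rceil$ have an equilibrium. For fixed $r$ and $\lambda\to1$, every equilibrium has mean time in system at most $\Lambda/\ln\theta+O(\sqrt\Lambda)$.*

*Proof.* Both parts use one test function. For $a\in[3/4,1]$, let $v=v_a\in(0,1)$ solve
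$$(1-av)(1+a-av)=ra^2v.$$
The difference of the two sides changes sign on $(0,1)$ and has negative derivative in $v$. So $v_a$ is unique and smooth in $a$, and $v_1=1/\theta$. Put $\kappa=1+a-av$, so that $1<\kappa\le1/v$.

Let $f=v^Q$ for a server on no I-queue, and $f=\kappa v^{Q+1}$ for a server on one. A random job multiplies $f$ by $v$, and a job from the I-queue multiplies it by $1/\kappa$. A completion multiplies it by $\kappa$ if the server joins, and by $1/v$ otherwise. By the choice of $v$,
$$a(v-1)+(\kappa-1)=0,\qquad a(v-1)+ra(1/\kappa-1)+(1/v-1)=0.\tag{9}$$

(a) Take $a=1$. Fix one of the two server states with load $k\ge1$, and let $c\ge v^{k+1}$ be its value of $f$. Consider the drift of $(f-c)^+$.

This drift can only decrease if we raise the two arrival rates to their upper bounds 1 and $r$, and make the server join whenever it may. By (9) and convexity, it is therefore nonnegative at every positive load. In the chosen state it is at least $(\kappa-1)c=(1-v)c$. At load 0 it is at least $-(1+r)$.

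Balancing, and adding the bounds for the two states, we get
$$p_k\le\frac{2(1+r)}{1-v}\,\varepsilon\theta^{k+1}\le10\,\varepsilon\theta^{k+2},$$
since $1+r\le2\theta$ and $\theta\ge1+1/\sqrt2$. Part 3 of Lemma 1 finishes the proof.

(b) Consider an equilibrium in which servers join at rate $\tau$, and put $a=\lambda q_0$. The I-queue equations say that a fraction $q_i=q_0(\tau/\lambda)^i$ of I-queues have length $i$, so $\tau=\lambda-a$.

The server equations are the balance equations of a single server. It receives random jobs at rate $a$. If it is on no I-queue, it joins at a completion that leaves at most $z$ jobs, takes position $j$ with probability $q_{j-1}$, and advances at rate $\lambda r$. Its stay is a geometric sum of exponentials, and so is exponential with rate $ra$.

Load and membership therefore form a Markov chain $\mathcal C_a$. Its throughput is $a+\tau=\lambda$, so it is idle with probability $\varepsilon$. Conversely, any $a\in(0,\lambda)$ for which $\mathcal C_a$ is idle with probability $\varepsilon$ gives an equilibrium.

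In $\mathcal C_a$, the amount by which the load plus the number of entries exceeds $z+1$ is an M/M/1 queue with arrival rate $a$. Thus
$$\mathbf EQ\le z+\frac1{1-a}.\tag{10}$$
This geometric tail also makes the stationary law continuous in $a\in(0,1)$. The throughput lies in $(a,(1+r)a]$, so it equals $\lambda$ for some $a\in(0,\lambda)$. An equilibrium therefore exists.

Suppose an equilibrium has $a\ge3/4$. By (9), the drift of $f$ vanishes at loads $1,\dots,z+1$. It is at most $v_a^{z+1}$ at higher loads, and at most $-(1-v_a)$ at load 0. Hence
$$\varepsilon(1-v_a)\le v_a^{z+1}.$$
Since $\ln(1/v_a)\ge\ln\theta-O(1-a)$, taking logarithms gives $\sqrt\Lambda\ln\theta\le O((1-a)\Lambda)+O(1)$. So $1-a=\Omega(1/\sqrt\Lambda)$, which also holds trivially if $a<3/4$. Substituting in (10) and dividing by $\lambda$ proves the claim. ∎

Note that $\theta<(3+r)/2\le1+r$. By Theorem 3, the freedom to join at other times, such as on receiving a job, improves the leading constant even when $K=1$.

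## VI. Conclusion

We have determined, up to lower order terms, how far distributed Join-Idle-Queue can be improved by changing the joining rule alone, for exponential service times and FCFS I-queues without withdrawals. Under high load, a fixed number $K$ of places on I-queues is worth $1+Kr$ choices. Unlimited places reduce the mean time in system to $\log_{3/2}\ln\frac1{1-\lambda}+O(1)$ for fixed $r$, and no rule does better.

We have not determined the constant in the square root term, or whether the base $3/2$ persists under other I-queue disciplines with a bounded message rate. It would also be useful to know whether the simpler rule that sizes its bursts by the true load, and joins uniformly random I-queues, achieves the same bounds in finite systems.

## References

[1] M. Mitzenmacher. Analyzing distributed Join-Idle-Queue: a fluid limit approach. arXiv:1606.01833, 2016.

[2] Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus and A. Greenberg. Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services. *Performance Evaluation* 68, 2011.

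[3] M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Transactions on Parallel and Distributed Systems* 12, 2001.

[4] T. Hellemans and B. Van Houdt. Mean waiting time in large-scale and critically loaded power of d load balancing systems. arXiv:2004.00876.

[5] C. Wang, C. Feng and J. Cheng. Distributed Join-the-Idle-Queue for low latency cloud services. arXiv:1709.10119.

[6] B. Van Houdt. On the performance evaluation of distributed Join-Idle-Queue load balancing with and without token withdrawals. *Performance Evaluation*, 2024.

[7] A. Stolyar. Pull-based load distribution among heterogeneous parallel servers: the case of multiple routers. arXiv:1512.07873.

[8] D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. arXiv:1709.04102.

[9] D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882.

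[10] X. Zhou, J. Tan and N. Shroff. Heavy-traffic delay optimality in pull-based load balancing systems: necessary and sufficient conditions. arXiv:1808.06911.

[11] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.
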